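# Allocation Rules with Vanishing Loss for the Discounted Bayesian Multiarmed Bandit Problem with Multiple Plays and Markovian Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract**—Of $N$ finite Markov chains with unknown transition matrices, $m\ge2$ must be sampled at every stage, and rewards are discounted by $\beta$. For a single play the Gittins index rule is optimal. We solve the Bayesian problem with multiple plays up to an error in total expected reward that tends to zero as $\beta\to1$. The chains are assumed irreducible, with a common support and uniformly bounded transients. Their parameters have independent, mutually equivalent priors under which the mean rewards have bounded densities. The optimal reward is $W-\kappa+o(1)$, where $W$ is an explicit integral built from the Gittins indices of single arms and $\kappa$ is a finite constant defined by a dynamic program that does not involve $\beta$. We construct a rule that attains this value. When $N\ge m+2$, every rule that ranks the arms by indices computed from their own histories loses at least a constant multiple of $\log\frac1{1-\beta}$.

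## I. INTRODUCTION

We consider the model of Anantharam, Varaiya, and Walrand [1], [2]. Let $X\subset[0,1]$ be a finite set of rewards. Each $\theta$ in a measurable set $\Theta$, of any dimension, specifies an initial distribution $p(\theta)$ and a transition matrix $P(\theta)$ on $X$. Arm $j$ has parameter $\theta_j$, and its successive rewards $Y_1(j),Y_2(j),\dots$ form the corresponding Markov chain. Given the parameters, the $N$ chains are independent, and an idle arm does not move. At stage $s$ a rule $\Phi$ uses past observations to choose a set $A_s$ of $m$ arms. Throughout, $m$ and $N$ are fixed and $2\le m<N$.

We make three assumptions. First,

$$P(\theta)\text{ is irreducible, and the zero entries of }p(\theta),P(\theta)\text{ do not depend on }\theta. \tag{1.1}$$

Let $\mu(\theta)$ be the stationary mean reward. Second, for some $K$ independent of $\theta$ there are functions $h_\theta:X\to[0,K]$ with

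$$h_\theta(x)=\sum_yP(x,y,\theta)\,[y-\mu(\theta)+h_\theta(y)]. \tag{1.2}$$

This holds for i.i.d. rewards, and whenever the $P(\theta)$ lie in a compact set of irreducible matrices. Third,

$$\begin{gathered}\text{the }\theta_j\text{ are independent with mutually absolutely continuous laws,}\\ \text{and each }\mu_j=\mu(\theta_j)\text{ has a bounded density.}\end{gathered} \tag{1.3}$$

Bernoulli arms with uniform priors are the simplest example. Write $\mu_{(1)}>\dots>\mu_{(N)}$ for the ordered means.

Let $V(\Phi)$ be the expected total reward when stage $s$ has weight $\beta^{s-1}$, and let $V^*=\sup_\Phi V(\Phi)$. Maximizing $V$ is the same as minimizing the regret $R_t$ of [2], averaged over the prior and over a geometrically distributed horizon $t$. We call $V^*-V(\Phi)$ the *loss* of $\Phi$. It is not normalized by $1-\beta$.

Two quantities determine $V^*$. Let $\sigma_j(\lambda)$ be the number of plays after which the Gittins index of arm $j$ is first at most $\lambda$. The first quantity is

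$$W=\sum_{t\ge1}(1-\beta)\beta^{t-1}\int_0^1E\min\Big\{mt,\ \sum_{j=1}^N\min(t,\sigma_j(\lambda))\Big\}\,d\lambda. \tag{1.4}$$

The second is the unavoidable cost of leaving the $m-1$ best arms idle:

$$e_s=\sum_{j\notin A_s}(\mu_j-\mu_{(m)})^+,\qquad \kappa_S=\min_\Phi E\sum_{s\le S}e_s,\qquad \kappa=\lim_{S\to\infty}\kappa_S. \tag{1.5}$$

Here $\kappa_S$ is nondecreasing in $S$ and is the value of a finite dynamic program in which $\beta$ does not appear. Under (1.1)–(1.3) we prove the following as $\beta\to1$.

1. $0<\kappa<\infty$ and $V^*=W-\kappa+o(1)$ (Theorems 3.1 and 5.1).
2. A rule that opens with the program (1.5), and later uses Gittins indices capped by confidence bounds, has loss tending to zero (Theorem 5.1).
3. If $N\ge m+2$, the least loss of a rule that ranks arms by functions of their own histories is of exact order $\log\frac1{1-\beta}$ (Theorem 6.1).

We do not treat a fixed undiscounted horizon, or priors with atoms.

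For $m=1$ the problem is solved by Gittins's theorem [4], [6], and (1.4) is Whittle's formula for its value [5]. For $m\ge2$, Pandelis and Teneketzis [8] give a sufficient condition for the Gittins rule to remain optimal. The closest earlier result we know is that of Glazebrook and Wilkinson [9], who obtain vanishing loss for arms with finitely many states and known transition laws, so that nothing has to be learned. With unknown parameters, the frequentist theory of [3], [1], [2], [10], [11] finds the leading term of the regret, as does the Bayesian theory of [12], [13] for a single play. These results allow an error that grows without bound. Hu and Frazier [14] study a different limit, with the horizon fixed and $N\to\infty$. Our starting point is Weber's method of prevailing charges [7].

## II. SETUP

Put
$$\tau=\frac1{1-\beta},\qquad \ell=\log\tau,\qquad \rho=\frac{\ell}{\sqrt\tau},\qquad \omega_t=(1-\beta)\beta^{t-1}.$$
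We always take $\beta$ sufficiently close to 1. Positive constants $c,C$, and those implicit in $O(\cdot)$, depend only on $N$, the family, and the priors.

We begin with one arm and suppress $j$. Let $F_n$ be generated by $Y_1,\dots,Y_n$, and let $\bar Y_n$ be their average.

*Lemma 2.1:* Let $K_1=K+2$. For all $\theta$, $n\ge0$, $k\ge1$, $y>0$, and all stopping times $\sigma\in[n,\infty]$,

$$P_\theta\{|Y_{n+1}+\dots+Y_{n+k}-k\mu|>ky\mid F_n\}\le Ce^{-cky^2}, \tag{2.1}$$

$$\Big|E_\theta\Big[\sum_{i=n}^{\sigma-1}\beta^{i-n}(Y_{i+1}-\mu)\,\Big|\,F_n\Big]\Big|\le K_1. \tag{2.2}$$

*Proof:* Let $H_i=h_\theta(Y_i)$ for $i\ge1$ and $H_0=E_\theta[Y_1-\mu+H_1]$. All $H_i$ lie in $[-1,K+1]$, and $Y_{i+1}-\mu$ equals $H_i-H_{i+1}$ plus a bounded martingale difference. Azuma's inequality gives (2.1). The sum $\sum_{i=n}^{\sigma-1}\beta^{i-n}(H_i-H_{i+1})$ is $H_n$ minus a convex combination of the $H_i$. This gives (2.2), which is the discounted counterpart of [2, Lemma 2.1]. □

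Expectations without a subscript include the prior. Define

$$\Psi_n(\lambda)=\sup_{\sigma\ge n}E\Big[\sum_{k=n}^{\sigma-1}\beta^{k-n}(Y_{k+1}-\lambda)\,\Big|\,F_n\Big].$$

This function is nonnegative, convex, and nonincreasing. The *Gittins index* $G_n\in[0,1]$ is its smallest zero. In a bounded discounted stopping problem it is optimal to stop when the value first vanishes, so the supremum is attained by $\inf\{k\ge n:G_k\le\lambda\}$. Define the *charge* $g_n$, its limit $\gamma$, and the residual value $Q_n$ by

$$g_n=\min_{k\le n}G_k,\qquad \gamma=\inf_nG_n,\qquad Q_n=E\Big[\sum_{k\ge n}\beta^{k-n}(Y_{k+1}-g_k)\,\Big|\,F_n\Big].$$

The next lemma is essentially contained in [5], [7].

*Lemma 2.2:* We have $0\le Q_n\le\tau$ and $EQ_n\le2n$. Moreover, $Q_n=0$ if $n=0$ or $g_n<g_{n-1}$.

*Proof:* Let $G_{n,k}=\min_{n\le i\le k}G_i$. The optimal stopping time at $\lambda$ gives a supporting line to $\Psi_n$ with slope $-E[\sum_{k\ge n}\beta^{k-n}1(G_{n,k}>\lambda)\mid F_n]$. Since $\Psi_n(1)=0$, integration yields
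$$\Psi_n(\lambda)=E\Big[\sum_{k\ge n}\beta^{k-n}(G_{n,k}-\lambda)^+\,\Big|\,F_n\Big].$$
At $\lambda=0$ it is optimal never to stop. Thus the discounted sums of $Y_{k+1}$ and of $G_{n,k}$ have the same conditional mean. Since $g_k=G_{n,k}-(G_{n,k}-g_n)^+$, we get $Q_n=\Psi_n(g_n)$. This lies in $[0,\tau]$ and vanishes if $g_n=G_n$.

Finally, $Q_0=0$ gives $\beta^nEQ_n=E\sum_{k<n}\beta^k(g_k-Y_{k+1})\le n$. For $n\le\tau/2$ use $\beta^n\ge1/2$, and for larger $n$ use $Q_n\le\tau$. □

For a large constant $a$, define the nonincreasing function
$$r(x)=a\Big(\frac{\ell}{\min\{\max(x,1),\tau\}}\Big)^{1/2}.$$

*Lemma 2.3:* The constant $a$ can be chosen so that, outside an event of probability $O(\tau^{-2})$, for all $n$,

$$|\bar Y_n-\mu|\le r(n)\ \ (n\ge1),\qquad G_n\ge\mu-r(n),\qquad g_n\le\mu+r(n). \tag{2.3}$$

These inequalities imply
$$\gamma\le g_n\le\gamma+2r(n). \tag{2.4}$$

*Proof:* The first inequality follows by summing (2.1).

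For $1\le n\le\tau$ let $y_n=b\sqrt{\ell/n}$ and $B_n=\{|\bar Y_n-\mu|>y_n\}$, with $b$ so large that $P(B_n)=O(\tau^{-4})$. Apply the maximal inequality to the martingales $P(B_n\mid F_k)$. Outside an event of probability $O(\tau^{-2})$, no $B_n$ occurs and
$$P(B_n\mid F_k)\le1/\tau\qquad(1\le n\le\tau,\ k\ge n). \tag{2.5}$$
Taking $\sigma=\infty$ in $\Psi_k(G_k)=0$ and using (2.2), we then have
$$G_k\ge E[\mu\mid F_k]-K_1/\tau\ge\mu-2y_n-(K_1+1)/\tau.$$
The choice $n=\min(k,\lfloor\tau\rfloor)$ proves the second inequality, which is trivial for $k=0$.

For the third, fix $n\le\tau$. Let $\lambda=\bar Y_n+2y_n$ and $\sigma=\inf\{k\ge n:G_k\le\lambda\}$. Suppose that $\sigma>k\ge n$ and that (2.5) holds for this pair $n,k$. Put $\Delta=\sum_{i=k}^{\sigma-1}\beta^{i-k}\le\tau$. Since $\mu-\lambda\le-y_n+1(B_n)$,
$$0\le\Psi_k(\lambda)\le K_1+E[(\mu-\lambda)\Delta\mid F_k]\le K_1+1-y_nE[\Delta\mid F_k].$$
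Let $d=\lceil4(K_1+1)/y_n\rceil$, which is at most $\tau/2$. If $\sigma>k+d$, then $\Delta\ge d/2$. Hence $P\{\sigma>k+d\mid F_k\}\le1/2$.

Apply this at $k=n,n+d,n+2d,\dots$. The probability that (2.5) holds and $\sigma>n+\lceil5\ell\rceil d$ is at most $\tau^{-3}$. Also $\lceil5\ell\rceil d\le n$ for $n\ge C\ell$. So, outside a further event of probability $O(\tau^{-2})$,
$$g_{2n}\le\mu+3y_n\qquad(C\ell\le n\le\tau).$$
Since $g_n$ is nonincreasing and at most 1, the third inequality follows on enlarging $a$.

Finally, $\gamma\ge\min\{g_n,\mu-r(n)\}\ge g_n-2r(n)$. □

*Lemma 2.4:* $E|\gamma-\mu|\le C\rho$, and $P\{u\le\gamma\le u+y\}\le C(y+\rho)$ for all $u$ and all $y\ge0$.

*Proof:* We compare the optimal stopping time with an explicit test, as is done for Gaussian arms in [15]. Fix $\lambda\in[0,1]$ and let
$$\sigma=\inf\{n:G_n\le\lambda\},\qquad \sigma'=\inf\{n\ge1:\bar Y_n<\lambda-r(n)\}.$$
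By optimality of $\sigma$ and (2.2),
$$\tau E[(\mu-\lambda)(1-\beta^\sigma)]\ge\tau E[(\mu-\lambda)(1-\beta^{\sigma'})]-2K_1.$$
When (2.3) holds, $\sigma'=\infty$ if $\mu\ge\lambda$, and $\sigma'\le C\ell/(\lambda-\mu)^2$ if $\lambda-\mu>2r(\tau)$. Also $\tau(1-\beta^{\sigma'})\le\min(\tau,\sigma')$. Since $\mu$ has a bounded density,
$$\tau E[(\mu-\lambda)^+\beta^\sigma]\le C+C\int_0^{2r(\tau)}\tau y\,dy+C\int_{2r(\tau)}^1\frac{\ell}{y}\,dy\le C\ell^2.$$

Suppose (2.3) holds, $\gamma<\lambda$, and $\mu>\lambda+\rho$. Then $\sigma$ is finite and $G_\sigma<\mu-r(\tau)$. This forces $\sigma<\tau$, and so $\beta^\sigma\ge1/4$. The probability of this event is therefore at most $C\ell^2/(\tau\rho)=C\rho$. Using the bounded density again,
$$\sup_\lambda P\{\gamma<\lambda<\mu\}\le C\rho. \tag{2.6}$$
Integration over $\lambda$ bounds $E(\mu-\gamma)^+$, while (2.3) gives $\gamma\le\mu+\rho$. This proves the first assertion.

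If (2.3) holds and $\gamma\in[u,u+y]$, then either $\mu\in[u-\rho,u+y+\rho]$ or $\gamma<u+y+\rho<\mu$. With (2.6), this proves the second. □

We return to $N$ arms. Let $\mathcal G$ be the event that (2.3) holds for every arm. Put $\xi=\max_j|\gamma_j-\mu_j|$, and let $\gamma_{(1)}\ge\dots\ge\gamma_{(N)}$ be the ordered limits. Then $P(\mathcal G^c)=O(\tau^{-2})$ and $E\xi=O(\rho)$. By independence,

$$P\{\gamma_{(m-1)}-\gamma_{(m)}\le y\}\le C(y+\rho),\qquad P\{\gamma_{(m-1)}-\gamma_{(m+1)}\le y\}\le C(y+\rho)^2. \tag{2.7}$$

The same bounds hold for the $\mu_{(i)}$ with $\rho$ omitted. We also use a counting fact:

$$\text{if }N\text{ numbers in }[0,u]\text{ have sum }mu,\text{ then }m\text{ of them are at least }u/N. \tag{2.8}$$

Let $T_t(j)$ be the number of plays of arm $j$ in the first $t$ stages. Consider the $Nt$ charges $g_n(j)$ with $0\le n<t$. Let $M_t$ be the sum of the $mt$ largest, and let $\lambda_t$ be the smallest of those $mt$. Exactly $\min(t,\sigma_j(\lambda))$ of the charges of arm $j$ in this list exceed $\lambda$, so $W=\sum_t\omega_tEM_t$. Put
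$$D_t=M_t-\sum_j\sum_{n<T_t(j)}g_n(j)\ge0.$$
For every $\lambda$ we have $M_t\le mt\lambda+\sum_j\sum_{n<t}(g_n(j)-\lambda)^+$. Therefore

$$D_t\le\sum_j\Big[\sum_{n<T_t(j)}(\lambda-g_n(j))^++\sum_{n=T_t(j)}^{t-1}(g_n(j)-\lambda)^+\Big],\quad\text{with equality at }\lambda=\lambda_t. \tag{2.9}$$

*Lemma 2.5:* For every rule,
$$W-V(\Phi)=\sum_{t\ge1}\omega_t\,E\Big[D_t+\sum_{j\notin A_t}Q_{T_t(j)}(j)\Big]. \tag{2.10}$$

*Proof:* This is Weber's argument [7] with the slack retained. By independence, the conditional law of an arm given the whole past equals its conditional law given its own observed rewards. Consider
$$\beta^sQ_{T_s(j)}(j)-\beta^{s-1}Q_{T_{s-1}(j)}(j).$$
If $j$ is played at stage $s$, its conditional mean is that of $\beta^{s-1}(\text{charge}-\text{reward})$. If $j$ is idle, it equals $-\omega_sQ_{T_s(j)}(j)$. These differences sum to zero over $s$, since $Q_0=0$. Finally, the discounted sum of the charges of all plays is $\sum_t\omega_t(M_t-D_t)$. □

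## III. A LOWER BOUND FOR THE SHORTFALL OF AN ARBITRARY RULE

By (2.10), no rule earns more than $W$. With multiple plays there is a further shortfall.

*Theorem 3.1:* Under (1.1)–(1.3),
$$\liminf_{\beta\to1}\,(W-V^*)\ge\kappa>0.$$

*Proof:* There are $m$ arms whose charges are all at least $\gamma_{(m)}$, so $\lambda_t\ge\gamma_{(m)}$. By (2.8), there are also $m$ arms each having a charge $g_n\ge\lambda_t$ with $n\ge t/N-1$. Hence, on $\mathcal G$,
$$|\lambda_t-\mu_{(m)}|\le\xi+r(t/N-1). \tag{3.1}$$

Fix $S$ and let $t\ge\sqrt\tau\ge S$. On $\mathcal G$, the equality in (2.9) gives
$$D_t\ge\sum_j(t-T_t(j))(\gamma_j-\lambda_t)^+\ge\sum_{s\le S}e_s-NS\,[2\xi+r(t/N-1)].$$
Thus $ED_t\ge\kappa_S-o(1)$, uniformly over these $t$ and over all rules. Their total weight $\sum\omega_t$ tends to 1, so (2.10) gives $\liminf(W-V^*)\ge\kappa_S$. Now let $S\to\infty$.

By (1.3), an arm left idle at the first stage is the best one with positive probability. Hence $\kappa\ge\kappa_1>0$. □

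## IV. CONSTRUCTION OF STATISTICS

For an arm that has been played $T=T_{s-1}(j)\ge1$ times before stage $s$, define the *cap* and the *capped charge* by

$$b_s(j)=\min_{1\le n\le T}\Big[\bar Y_n(j)+\frac{\log^2s}{\sqrt n}\Big],\qquad U_s(j)=\min\{g_T(j),\,b_s(j)\}. \tag{4.1}$$

The cap is a running minimum of upper confidence bounds of the kind used in [3], [17]. Let $L(j)$ be the last $s$ such that
$$|\bar Y_n(j)-\mu_j|>\frac{\log^2s}{2\sqrt n}\quad\text{for some }n\le s,$$
with $L(j)=0$ if there is none. It depends only on arm $j$, and not on $\beta$ or the rule. Put $L=\max_jL(j)$.

*Lemma 4.1:* $P\{L\ge s\}\le Cs^{-4}$. For $s>L(j)$,
$$\mu_j+\frac{\log^2s}{2\sqrt s}\le b_s(j)\le\mu_j+\frac{2\log^2s}{\sqrt{T_{s-1}(j)}}. \tag{4.2}$$
For $s'\le s$, whenever $U_{s'}(j)$ is defined,
$$U_s(j)\le U_{s'}(j)+\log^2s-\log^2s'. \tag{4.3}$$

*Proof:* By (2.1), $P\{L\ge s\}\le C\sum_{u\ge s}u\,e^{-c\log^4u}$. The definition of $L(j)$ gives (4.2). Additional plays can only lower the minima in (4.1), which gives (4.3). □

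Let $\mu^*$ be the common essential supremum of the $\mu_j$. The next lemma says that the early charges of every arm are high. Kelly [16] found this effect for Bernoulli arms.

*Lemma 4.2:* For each $\lambda<\mu^*$ there is $c_\lambda>0$ such that, for $\beta$ close enough to 1, almost surely $g_n(j)>\lambda$ for all $j$ and all $n\le c_\lambda\ell$.

*Proof:* Fix an arm and $\lambda'\in(\lambda,\mu^*)$. There are $p_0\in(0,1)$ and a set $\Theta'\subset\{\mu>\lambda'\}$, of prior probability $q>0$, on which all nonzero entries of $p$ and $P$ are at least $p_0$. By (1.1), after any possible history of length $n\le\ell/(2\log(1/p_0))$, the posterior probability of $\Theta'$ is at least $qp_0^n\ge q\tau^{-1/2}$.

From such a history, play $k=\lceil\ell^2\rceil$ times. Continue forever if the average of these rewards exceeds $(\lambda+\lambda')/2$, and stop otherwise. By (2.1) and (2.2),
$$\Psi_n(\lambda)\ge-K_1-k+\tau\beta^k\Big[\tfrac12(\lambda'-\lambda)q\tau^{-1/2}-\tau^{-1}\Big]>0.$$
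Hence $G_n>\lambda$. □

After $S$ stages, call an arm *eligible* if it has been played at least $S/N$ times. By (2.8), at least $m$ arms are eligible. Adapting a device of [1], we call the $m-1$ eligible arms with the largest sample means the *leaders*.

*Lemma 4.3:* If the first $S$ stages follow a rule attaining $\kappa_S$, then the leaders differ from the $m-1$ best arms with probability at most $C(1+\kappa_S)S^{-1/3}$.

*Proof:* We may take $S$ large. By (1.3), Lemma 4.1, and Markov's inequality, outside an event of the stated probability we have
$$\mu_{(m-1)}-\mu_{(m)}>S^{-1/3},\qquad L<S,\qquad \sum_{s\le S}e_s<\tfrac12S^{2/3}.$$
Each of the $m-1$ best arms is then idle fewer than $S/2$ times, so it is eligible. Every eligible sample mean has error at most $\frac12\sqrt{N/S}\log^2S<\frac12S^{-1/3}$. □

## V. A RULE WITH VANISHING LOSS

Each charge or index carries the number of its arm as a label. We write $\succ$ for the order on labeled values in which the larger value wins and ties go to the smaller label.

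For a large integer $S$, put $S_0=S+N\lceil S^{1/4}\rceil$. The rule $\Phi_S$ has three phases.

1. At stages $s\le S$, follow a rule attaining $\kappa_S$.
2. At stages $S<s\le S_0$, play the leaders found at stage $S$, and give the remaining play to the other arms in rotation.
3. At stages $s>S_0$, play the $m$ arms with the largest $U_s(j)$.

The discount factor enters only through the Gittins indices of single arms.

*Heuristics:* An exploratory play displaces another arm. Relative to $W$, this is costly only when the displaced arm is one of the $m-1$ best. By Lemma 4.2, any fixed number of early plays of an arm would eventually be made anyway, so the opening need only minimize $\sum e_s$. The cap then releases the remaining exploration so slowly that it seldom displaces those arms. Long before stage $\tau$, the cap ceases to bind.

In this section $o(1)$ refers to $\beta\to1$ with $S$ fixed. Put
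$$t_0=\lfloor\tau^{1/20}\rfloor,\qquad t_1=\lfloor\tau^{1/5}\rfloor,\qquad t_2=\tau\ell^2.$$

*Lemma 5.1:* Under $\Phi_S$,
$$E\sum_{s\le t_1}e_s\le\kappa_S+C(1+\kappa_S)S^{-1/12}+o(1).$$

*Proof:* The first phase contributes $\kappa_S$. In the second, $e_s=0$ if the leaders are correct, so Lemma 4.3 bounds its contribution by $C(1+\kappa_S)S^{-1/12}$.

For $S_0<s\le t_1$ we may assume $L<s/2$ and $\xi\le\tau^{-1/4}$, and hence $\xi\le1/s$. Indeed, the exceptions contribute at most
$$N\sum_{s>S}P\{L\ge s/2\}+Nt_1\tau^{1/4}E\xi\le CS^{-3}+o(1).$$
By (4.2), every arm then has $U_s(j)\ge\mu_j-\xi$.

Let $R$ consist of all arms except the $m-1$ best. In the third phase, the highest ranked arm of $R$ is always played. We claim that
$$\max_{i\in R}U_s(i)\le\mu_{(m)}+Cs^{-1/8}\log^2s. \tag{5.1}$$
For $s\le2S_0$ this follows from (4.2), since every arm has at least $S^{1/4}$ plays. For $s>2S_0$, consider the $N\lceil s^{1/4}\rceil+1$ stages ending at $s$. All lie in $(s/2,s]$. Some arm is the highest ranked in $R$ at more than $\lceil s^{1/4}\rceil$ of them. At the last such stage $s'$, (4.2) gives
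$$\max_{i\in R}U_{s'}(i)\le\mu_{(m)}+2s^{-1/8}\log^2s,$$
and (4.3) yields (5.1).

Every idle arm is ranked below the highest arm of $R$. Thus (5.1) implies
$$e_s\le Cs^{-1/8}\log^2s. \tag{5.2}$$

Let $w=\mu_{(m-1)}-\mu_{(m+1)}$. If $e_s>0$, one of the $m-1$ best arms is idle. So some arm $i$ outside the $m$ best is played with $U_s(i)\ge\mu_{(m-1)}-\xi$. By (4.2), $T_{s-1}(i)\le9w^{-2}\log^4s$. The number of such stages in $(x,2x]$ is therefore at most $\min\{x,\,9Nw^{-2}\log^4(2x)\}$. Since $P\{w\le y\}\le Cy^2$, its mean is $O(\log^5x)$.

By (5.2), this block of stages contributes $O(x^{-1/8}\log^7x)$. The sum over $x=S_0,2S_0,4S_0,\dots$ is $O(S^{-1/12})$. □

*Theorem 5.1:* Assume (1.1)–(1.3) and $2\le m<N$. Then $0<\kappa<\infty$ and
$$V^*=W-\kappa+o(1)\qquad\text{as }\beta\to1.$$
For all large $S$, we have $0\le\kappa-\kappa_S\le CS^{-1/12}$ and
$$\limsup_{\beta\to1}\,[V^*-V(\Phi_S)]\le CS^{-1/12}.$$
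Consequently, $V^*-V(\Phi_{S(\beta)})\to0$ if $S(\beta)\to\infty$ sufficiently slowly.

*Proof:* Fix $S$. We bound the right side of (2.10).

Since $D_t\le mt$ and $Q_n\le\tau$, the event $\mathcal G^c$ and the terms $t>t_2$ contribute $o(1)$. By (2.2), $Q_n\le K_1+\tau E[\mu-\gamma\mid F_n]$, so $EQ_{T_t(j)}(j)\le C\tau\rho$. The terms $t\le t_1$ therefore contribute $O(t_1^2/\tau+t_1\rho)=o(1)$. These reductions hold for every rule.

From now on $t_1<t\le t_2$, we work on $\mathcal G$, and all estimates are uniform in $t$. Note that
$$r(n)\le C\ell^{3/2}(n+1)^{-1/2}\qquad(0\le n\le t_2), \tag{5.3}$$
and put $\epsilon=2r(t_1/(2N))=O(\ell^{1/2}\tau^{-1/10})$. We establish three assertions.

**A:** *At stages $t_0<s\le t_2$ the rule plays the $m$ arms with the largest charges. The smallest of these labeled charges, $\Lambda_s$, is nonincreasing. There are a set $A^*$ of $m$ arms and integers $n_k>t_0$ such that, for $k\in A^*$ and $t_1<s\le t_2$,*
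$$\Lambda_s\preceq g_{n_k}(k)\le\min(\mu_k,\gamma_k)+\epsilon,\qquad \gamma_{(m)}\le\Lambda_s\le\gamma_{(m)}+\epsilon. \tag{5.4}$$

For $s>t_0$ we have $\log^2s\ge\ell^2/400$. By (2.3) and (5.3), for $1\le n\le T\le t_2$,
$$\bar Y_n+n^{-1/2}\log^2s\ge\mu+r(n)\ge g_n\ge g_T.$$
So the cap does not bind. Charges never increase, and therefore neither does $\Lambda_s$.

Let $A^*$ be the $m$ arms played most often in $(t_0,t_1]$. By (2.8), each $k\in A^*$ had already been played $n_k\ge t_1/(2N)$ times when it was last played in that interval. With (2.3) and (2.4), this gives the first part of (5.4). The upper bound in the second part follows because $A^*$ has $m$ elements. The lower bound holds because $g_n(j)\ge\gamma_j$.

**B:**
$$E\Big[\sum_j\sum_{n<T_t(j)}(\Lambda_t-g_n(j))^++\sum_{j\notin A_t}Q_{T_t(j)}(j);\ \mathcal G\Big]\le C/S+o(1).$$

Call a play at a stage $s\le t$ *unwarranted* if the charge of the arm at that moment is $\prec\Lambda_t$. By A, this never happens after stage $t_0$, and it never happens to an arm of $A^*$.

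Put $L^j=\max_{k\ne j}L(k)$ and $J_j=\max(S_0,L^j)$. Suppose $j\notin A^*$ is played at a stage $J_j<s\le t_0$. Then some $k\in A^*$ is idle. By (4.2) and (5.4),
$$b_s(k)\ge\mu_k+\tfrac12t_0^{-1/2}>\mu_k+\epsilon\ge g_{n_k}(k).$$
Hence $U_s(j)\succ U_s(k)\succeq g_{n_k}(k)\succeq\Lambda_t$, and the play is warranted. Thus unwarranted plays of $j$ occur only in the first $J_j$ stages.

Let $\lambda=\mu^*-S^{-3}$ and
$$\mathcal E_j=\{L^j>S_0\}\cup\{\max_{k\ne j}\mu_k\ge\lambda-\epsilon\}.$$
Since $m\ge2$, the set $A^*$ contains an arm other than $j$. Outside $\mathcal E_j$, therefore, (5.4) and Lemma 4.2 give $\Lambda_t<\lambda<g_{S_0}(j)$, and $j$ has no unwarranted play. The first sum in B is consequently at most $\sum_jJ_j1(\mathcal E_j)$.

Now let $j\notin A_t$ and $T=T_t(j)$, so that $g_T(j)\prec\Lambda_t$. If $Q_T(j)>0$, then $g_{T-1}(j)=g_T(j)$ by Lemma 2.2, so the last play of $j$ was unwarranted. Hence
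$$Q_T(j)\le1(\mathcal E_j)\sum_{n\le J_j}Q_n(j).$$
The pair $(J_j,\mathcal E_j)$ is independent of arm $j$, and $EQ_n(j)\le2n$. So the total contribution of arm $j$ to B is at most
$$3E[J_j^2;\mathcal E_j]\le3E[L^2;L>S_0]+CS^2(S^{-3}+\epsilon)\le C/S+o(1).$$

**C:** *Let* $f_j=\sum_{n=T_t(j)}^{t-1}(g_n(j)-\Lambda_t)^+$ *and* $\Gamma=\sum_{s\le t_1}\sum_{j\notin A_s}(\gamma_j-\gamma_{(m)})^+$. *Then*
$$E\Big[\sum_jf_j;\ \mathcal G\Big]\le E[\Gamma;\mathcal G]+o(1).$$

Rank the arms by $\gamma_j$, breaking ties by label. Put
$$v=\gamma_{(m-1)}-\gamma_{(m+1)},\qquad Z=\#\{0\le n\le t_2:2r(n)\ge v\}.$$
By (2.4), an arm of rank greater than $m$ can have $g_n\ge\gamma_{(m-1)}$, with $n\le t_2$, only if $n<Z$. By (2.7),
$$EZ\le C\sum_{n\le t_2}(r(n)+\rho)^2=O(\ell^4).$$

Suppose $f_j>0$. The charge of $j$ then exceeds $\Lambda_t$ at all stages up to $t$. At stage $t$ at most $m-1$ charges exceed $\Lambda_t$. So if $j$ has rank at least $m$, one of the first $m-1$ arms has charge at most $\Lambda_t$, and
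$$\Lambda_t\ge\gamma_{(m-1)}. \tag{5.5}$$
Whatever its rank, then, the charge of $j$ is at least $\gamma_{(m-1)}$ at all stages up to $t$.

If the rank of $j$ exceeds $m$, then (5.5), (2.4), and (5.3) give
$$f_j\le\sum_{n<Z}2r(n)\le C\ell^{3/2}\sqrt Z.$$
By (5.4) and (5.5), this case requires $\gamma_{(m-1)}-\gamma_{(m)}\le\epsilon$, which has probability $O(\epsilon)$ by (2.7). By the Cauchy–Schwarz inequality, its contribution is $O(\ell^{7/2}\sqrt\epsilon)=o(1)$.

If the rank of $j$ is at most $m$, then whenever $j$ is idle in $(t_0,t]$, an arm of rank greater than $m$ is played with charge at least $\gamma_{(m-1)}$. There are at most $NZ$ such stages, so $t-T_t(j)\le t_0+NZ$. By (2.4), (5.3), and (5.4),
$$f_j\le(t-T_t(j))(\gamma_j-\gamma_{(m)})+C\ell^{3/2}\,\frac{t-T_t(j)}{\sqrt t}.$$
The last term contributes $O(\ell^{3/2}(t_0+\ell^4)t_1^{-1/2})=o(1)$ in mean. Write the first term as a sum over the stages at which $j$ is idle. The stages $s\le t_1$ are accounted for by $\Gamma$. At an idle stage $s>t_1$ we have $\gamma_j\le\Lambda_s\le\gamma_{(m)}+\epsilon$. These stages contribute at most $NZ\epsilon$, whose mean is $o(1)$. This proves C.

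Now use (2.9) with $\lambda=\Lambda_t$. Since $\Gamma\le\sum_{s\le t_1}e_s+2Nt_1\xi$ and $t_1E\xi\to0$, assertions B and C and Lemma 5.1 bound (2.10). Together with Theorem 3.1, they give
$$\kappa\le\liminf(W-V^*)\le\limsup(W-V^*)\le\limsup\,(W-V(\Phi_S))\le\kappa_S+C(1+\kappa_S)S^{-1/12}.$$
A single value of $S$ shows that $\kappa$ is finite. Since $\kappa_S\le\kappa$, the factor $1+\kappa_S$ can then be absorbed into $C$. The stated bounds follow, and letting $S\to\infty$ gives $W-V^*\to\kappa$. A diagonal choice of $S(\beta)$ gives the last assertion. □

## VI. INDEX RULES: LOWER BOUND

An *index rule* is specified by real functions $I_n(j)$ of the first $n$ rewards of arm $j$. At each stage it plays the $m$ arms whose current indices are largest in the order $\succ$. The functions may depend in any way on $j$, $\beta$, $m$, $N$, and the priors. The Gittins rule is the case $I=G$.

The statistic (4.1) is not of this form, because it changes with the stage even while an arm is idle. The next theorem shows that, when at least two arms are idle at each stage, no choice of indices gives even bounded loss.

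*Theorem 6.1:* Assume (1.1)–(1.3), $m\ge2$, and $N\ge m+2$. There is $c>0$ such that, for $\beta$ close enough to 1, every index rule satisfies
$$V^*-V(\Phi)\ge c\log\frac1{1-\beta}.$$
The loss of the Gittins rule is at most $C\log\frac1{1-\beta}$.

*Proof:* We first show that replacing $I_n$ by its running minimum does not change the rule. The largest labeled index among idle arms never increases, since $N-m$ arms keep their indices at each stage. Inductively, an arm whose index exceeds its running minimum was played at the preceding stage, and that minimum is still $\succ$ the index of every idle arm. Such an arm is played under both rules, and all other arms have the same index under both. So we may assume that each $I_n(j)$ is nonincreasing in $n$.

Suppose the lower bound fails. By Theorem 5.1, along some sequence $\beta\to1$ there are index rules with $W-V(\Phi)=o(\ell)$. By (2.10), there are integers $t'\in[\tau,2\tau]$ and $t''\in[3\tau,4\tau]$ with
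$$E(D_{t'}+D_{t''})=o(\ell). \tag{6.1}$$

Choose $z_1<z_2<z_3<z_4<\mu^*$ so that $\{\mu_j<z_1\}$ and $\{z_2<\mu_j<z_3\}$ have positive probability. Let
$$n_1=\lfloor c_{z_4}\ell/2\rfloor,\qquad n_2=\lceil B\ell\rceil,$$
where $c_{z_4}$ is from Lemma 4.2 and the constant $B$ satisfies $r(B\ell/2)\le(z_2-z_1)/2$. Fix $M\ge2$ such that $(2/3)^{M-1}n_2\le n_1$ for all large $\tau$.

We run the same rule on several configurations that share arms. Choose pairwise disjoint closed intervals $\mathcal I(k,j)$, for $0\le k\le M$ and $1\le j\le N$, each containing $\mu_j$ with positive probability. Place those with $k=0$ in $(z_2,z_3)$ and the others below $z_1$, with the intervals of *layer* $k+1$ below those of layer $k$. This is possible by (1.3). For each $(k,j)$, take an independent copy of arm $j$, with its whole reward sequence, conditioned on $\mu_j\in\mathcal I(k,j)$.

A *selection* consists of one copy for each label $j$. There are finitely many selections, and each has the original law conditioned on an event of fixed positive probability. By (6.1), we can therefore choose outcomes along the sequence for which, in every selection, $\mathcal G$ holds, $\xi\to0$, and $D_{t'}+D_{t''}=o(\ell)$.

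By (3.1), $\lambda_t=\mu_{(m)}+o(1)$ for $t=t',t''$. The equality in (2.9) then has three consequences in every selection.

**a)** The $m-1$ best arms are idle $o(\ell)$ times up to $t'$, because all their charges exceed $\lambda_{t'}$ by a fixed amount.

**b)** Every arm is played more than $n_1$ times up to $t'$, because $g_n>z_4$ for $n\le c_{z_4}\ell$.

**c)** If exactly $m$ arms come from layer 0, every other arm is played at most $n_2$ times up to $t''$. Indeed, such an arm has $g_n\le(z_1+z_2)/2$ for $n\ge B\ell/2$.

Put $x_1=n_2$ and $x_{k+1}=\lfloor2x_k/3\rfloor$. Let $\alpha_1$ be any copy in layer 1. Given $\alpha_k$ in layer $k<M$, complete it to a selection using layer $k+1$. Then $\alpha_k$ is the best arm of the selection.

By a), there is a stage $s=x_k+o(\ell)$ at which all the $m-1$ best arms are played and $\alpha_k$ has already had at least $x_k$ plays. The other $N-m+1$ arms have had at most $x_k+o(\ell)$ plays in all, and at least two of them are idle at stage $s$. So some idle copy $\alpha_{k+1}$ has had at most $x_{k+1}$ plays. Since indices are nonincreasing,
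$$I_{x_{k+1}}(\alpha_{k+1})\prec I_{x_k}(\alpha_k).$$
As $x_M\le n_1$, we obtain
$$I_{n_1}(\alpha_M)\prec I_{n_2}(\alpha_1). \tag{6.2}$$

Since $N\ge m+2$, we can choose $m$ copies from layer 0 whose labels differ from those of $\alpha_1$ and $\alpha_M$. Let $u$ be the smallest of their labeled indices $I_{t'}$.

Complete these $m$ copies to a selection using layer $M$. Up to stage $t'$ there are always $m$ current indices $\succeq u$, so every play is made at an index $\succeq u$. By b), $I_{n_1}(\alpha_M)\succeq u$.

Now complete them using layer 1. By c), there is a stage in $[t''-Nn_2,t'']$ at which exactly these $m$ copies are played. Each has already had at least $t''-2Nn_2-1\ge t'$ plays. At that stage $\alpha_1$ is idle and has had at most $n_2$ plays, so $I_{n_2}(\alpha_1)\prec u$. This contradicts (6.2) and proves the lower bound.

It remains to consider the Gittins rule, which plays the $m$ largest charges at every stage. Assertions A and C in the proof of Theorem 5.1 hold for it by the same arguments. It makes no unwarranted plays, so the left side of B vanishes. Its loss is therefore at most $E[\Gamma;\mathcal G]+o(1)$.

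Suppose an arm with $\gamma_j>\gamma_{(m)}$ is idle. Then an arm of rank greater than $m$ is played with some charge $g_n\ge\gamma_j$. By (2.4), both $v$ and $\gamma_j-\gamma_{(m)}$ are at most $2r(n)$. Since $\rho\le r(n)$ for $n\le t_1$, (2.7) gives
$$E[\Gamma;\mathcal G]\le N^2\sum_{n\le t_1}\min\{1,2r(n)\}\,P\{v\le2r(n)\}\le C\sum_{n\le t_1}\min\{1,r(n)^3\}=O(\ell).\qquad□$$

## REFERENCES

[1] V. Anantharam, P. Varaiya, and J. Walrand, "Asymptotically efficient allocation rules for the multiarmed bandit problem with multiple plays—Part I: I.I.D. rewards," *IEEE Trans. Automat. Contr.*, vol. 32, pp. 968–976, 1987.

[2] V. Anantharam, P. Varaiya, and J. Walrand, "Asymptotically efficient allocation rules for the multiarmed bandit problem with multiple plays—Part II: Markovian rewards," *IEEE Trans. Automat. Contr.*, vol. 32, pp. 977–982, 1987.

[3] T. L. Lai and H. Robbins, "Asymptotically efficient adaptive allocation rules," *Adv. Appl. Math.*, vol. 6, pp. 4–22, 1985.

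[4] J. C. Gittins, "Bandit processes and dynamic allocation indices," *J. Roy. Statist. Soc. B*, vol. 41, pp. 148–177, 1979.

[5] P. Whittle, "Multi-armed bandits and the Gittins index," *J. Roy. Statist. Soc. B*, vol. 42, pp. 143–149, 1980.

[6] P. Varaiya, J. Walrand, and C. Buyukkoc, "Extensions of the multiarmed bandit problem: The discounted case," *IEEE Trans. Automat. Contr.*, vol. 30, pp. 426–439, 1985.

[7] R. Weber, "On the Gittins index for multiarmed bandits," *Ann. Appl. Probab.*, vol. 2, pp. 1024–1033, 1992.

[8] D. G. Pandelis and D. Teneketzis, "On the optimality of the Gittins index rule for multi-armed bandits with multiple plays," *Math. Methods Oper. Res.*, vol. 50, pp. 449–461, 1999.

[9] K. D. Glazebrook and D. J. Wilkinson, "Index-based policies for discounted multi-armed bandits on parallel machines," *Ann. Appl. Probab.*, vol. 10, pp. 877–896, 2000.

[10] J. Komiyama, J. Honda, and H. Nakagawa, "Optimal regret analysis of Thompson sampling in stochastic multi-armed bandit problem with multiple plays," in *Proc. ICML*, 2015, arXiv:1506.00779.

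[11] V. Moulos, "Finite-time analysis of round-robin Kullback-Leibler upper confidence bounds for optimal adaptive allocation with multiple plays and Markovian rewards," in *Proc. NeurIPS*, 2020.

[12] T. L. Lai, "Adaptive treatment allocation and the multi-armed bandit problem," *Ann. Statist.*, vol. 15, pp. 1091–1114, 1987.

[13] F. Chang and T. L. Lai, "Optimal stopping and dynamic allocation," *Adv. Appl. Probab.*, vol. 19, pp. 829–853, 1987.

[14] W. Hu and P. Frazier, "An asymptotically optimal index policy for finite-horizon restless bandits," arXiv:1707.00205, 2017.

[15] T. Lattimore, "Regret analysis of the finite-horizon Gittins index strategy for multi-armed bandits," in *Proc. COLT*, 2016, arXiv:1511.06014.

[16] F. P. Kelly, "Multi-armed bandits with discount factor near one: The Bernoulli case," *Ann. Statist.*, vol. 9, pp. 987–1001, 1981.

[17] R. Agrawal, "Sample mean based index policies with $O(\log n)$ regret for the multi-armed bandit problem," *Adv. Appl. Probab.*, vol. 27, pp. 1054–1078, 1995.
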